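# A Single-Inequality Framework for the Convergence of Retention-Centric Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improving a model without degrading its existing capabilities is a stochastic optimization problem with non-convex inequality constraints. Li et al. (2024) showed that a single-loop quadratic penalty method solves it to KKT accuracy $O(\epsilon)$ in $O(\epsilon^{-7}\delta^{-3})$ iterations, where $\delta$ measures the regularity of the constraints. Their proof combines five error recursions and a descent estimate through a weighted potential function. We prove the same theorem, for the same algorithm and parameters, from one elementary inequality for biased stochastic gradient descent (SGD). The errors of the moving averages, the error of the momentum, and the model itself each follow a biased SGD recursion. Applying the inequality to each gives linear bounds, and substituting these into one another proves the theorem.

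## 1 Introduction

A deployed model is retrained many times, and each round can erase abilities that were costly to validate. Li et al. [1] guard against this with one constraint per protected task: the new loss may not exceed the old one. To finetune a CLIP model under these constraints, they minimize a quadratic penalty using momentum and moving-average estimates of the inner functions. Their main theorem bounds the number of iterations needed to reach an approximate KKT solution.

The algorithm is short, but its analysis is long, because the errors feed back on one another. Moving the model makes the moving averages stale. Stale averages bias the momentum, and the momentum moves the model. The proof in [1] derives a separate recursion for each error. It keeps negative increment terms in some recursions to cancel positive ones in others, and then finds weights under which the sum telescopes.

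This paper shows that one calculation is enough. A moving average that follows a moving target performs SGD on the *fixed* function $\frac12\|x\|^2$, where $x$ is its error and the motion of the target counts as bias. Hence the inequality that gives descent for the model also controls every estimator. The contributions are as follows.

- We give a self-contained proof of Theorem 1 of [1] from a single lemma. It uses no joint potential function, no cancellation of increments, and no separate lemmas for the estimators.
- We obtain explicit constants in the three KKT residuals, which the proof in [1] bounds by $O(\epsilon)$.

The complete proof is in Appendix A. Appendix B discusses the constants and is not needed for the proof.

## 2 Related Work

**Compositional Optimization.** Moving-average estimates of an inner function were analyzed in [3] and combined with momentum in [4]. Wang and Yang [2] treated many inner functions, of which only a sampled block is updated. The proof in [1] follows theirs, and these two are the closest earlier arguments. Both rest on three different one-step calculations, for descent, momentum and tracking. Recent work on multilevel problems also bounds function-value and gradient errors in separate lemmas [5]. The view of a moving average as a stochastic gradient step on a quadratic appears in [2]. We use that view in the error variable, which makes the three calculations identical.

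**Constrained Learning.** The penalty method of [1] builds on Alacaoglu and Wright [6]. Our last step, from stationarity of the penalty function to the KKT conditions, is the argument used in [1, 6]. Later methods have better rates, namely $O(\epsilon^{-6})$ [7], $O(\epsilon^{-5})$ [8] and $\tilde O(\epsilon^{-6})$ [9]. They use an inner loop, or variance reduction under an additional mean-Lipschitz assumption, so they do not cover the algorithm studied here.

**Biased SGD and Small Gain.** Lemma 1 is the classical SGD estimate [10] with a bias term, as in [11], and we claim no novelty for it. Closing a cycle of norm bounds is the small-gain method, used for distributed optimization in [12] and for actor-critic methods in [13]. What we add is the reduction of every link in the cycle to the same lemma. No result from these papers is assumed.

## 3 Notations and Preliminaries

**The Problem.** The problem of [1] and its quadratic penalty function are

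$$
\min_{w}\ F(w):=\frac{\tau}{n}\sum_{i=1}^n\sum_{j=1}^2\log g_{ji}(w)\quad\text{s.t.}\quad h_k(w)\le0,\quad k=1,\dots,m,\tag{1}
$$

$$
\Phi(w):=F(w)+\frac{\beta}{2m}\|[\mathbf h(w)]_+\|^2 .
$$

Here $\mathbf h=(h_1,\dots,h_m)^\top$, $\nabla\mathbf h=[\nabla h_1,\dots,\nabla h_m]$ and $[\cdot]_+=\max\{\cdot,0\}$. In the CLIP application, $g_{1i}$ and $g_{2i}$ are the averages of exponentials in the contrastive loss of pair $i$. The function $h_k$ is the increase in cross-entropy on task $k$ relative to the old model. Hats denote unbiased mini-batch estimators of these functions and their gradients.

As in the proof in [1], we use that $h_k\le C_h$ for a constant $C_h>0$, and that $\hat g_{ji}$ is bounded below by a positive constant. Both facts are automatic for CLIP, whose embeddings are unit vectors. Indeed $\hat g_{ji}\ge e^{-2/\tau}$ and $h_k\le4/\tau_0$, where $\tau_0$ is the cross-entropy temperature. The value used in [1] is $C_h=2$.

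**Notations.** We write $\mathbb E_t$ for expectation given everything before the sampling in iteration $t$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem constants and batch sizes, but not on $\epsilon,\delta,\beta,T$. For a finite random sequence $z=(z^t)$, let

$$
\|z\|_T:=\Big(\frac1T\sum_t\mathbb E\|z^t\|^2\Big)^{1/2}.
$$

The sum runs over $0\le t\le T$ for the states of a recursion and over $0\le t<T$ for its inputs. This is an $L^2$ norm, so it obeys the triangle inequality, and dropping terms cannot increase it.

## 4 A Single-Inequality Framework

The following lemma is our only tool.

**Lemma 1 (Biased SGD).** *Let $\psi\ge0$ be $L$-smooth and let $0<\alpha\le1/(2L)$. Suppose that square-integrable random vectors satisfy*

$$
x^{t+1}=x^t-\alpha\big(\nabla\psi(x^t)+b^t+\xi^t\big),\qquad\mathbb E[\xi^t\mid x^t]=0,\qquad0\le t<T.
$$

*Then*

$$
\|\nabla\psi(x)\|_T\le\|b\|_T+\sqrt{2L\alpha}\,\|\xi\|_T+\sqrt{\frac{2\,\mathbb E\psi(x^0)}{\alpha T}} .
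$$

**Remark:** The bias $b^t$ may depend on the current noise $\xi^t$, so it can contain the next movement of the model. For $\psi=\frac12\|\cdot\|^2$ we have $L=1$, and the left side is $\|x\|_T$. Appendix A.1 contains the proof.

## 5 Application to Retention-Centric Development

### 5.1 The Optimization Algorithm

We recall the method of [1]. The outer batches have sizes $B$ and $B_c$, and we put $p_g=B/n$ and $p_h=B_c/m$. The mini-batches defining $\hat g_{ji}$ and $\hat h_k$ have sizes at least $B_g$ and $B_h$.

> **Algorithm 1** [1]. For $t=0,\dots,T-1$:
>
> 1. Draw uniformly random subsets $\mathcal B\subset\{1,\dots,n\}$ and $\mathcal B_c\subset\{1,\dots,m\}$ of sizes $B$ and $B_c$. Draw fresh mini-batches for the selected functions.
> 2. Compute $G^t=G_1^t+G_2^t$, where
> $$G_1^t=\frac\tau B\sum_{i\in\mathcal B}\sum_{j=1}^2\frac{\nabla\hat g_{ji}(w^t)}{u_{ji}^t},\qquad G_2^t=\frac\beta{B_c}\sum_{k\in\mathcal B_c}[u_k^t]_+\nabla\hat h_k(w^t).$$
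> 3. Set $u_{ji}^{t+1}=(1-\gamma)u_{ji}^t+\gamma\hat g_{ji}(w^t)$ for $i\in\mathcal B$, and $u_k^{t+1}=(1-\gamma)u_k^t+\gamma\hat h_k(w^t)$ for $k\in\mathcal B_c$. Leave the other averages unchanged.
> 4. Set $v^{t+1}=(1-\theta)v^t+\theta G^t$ and $w^{t+1}=w^t-\eta v^{t+1}$.

As in the proof in [1], we initialize $u_{ji}^0=\hat g_{ji}(w^0)$ and $u_k^0=h_k(w^0)$. We allow any $v^0$ with $\mathbb E\|v^0\|^2=O(1)$, which includes the choice made there.

### 5.2 Convergence Analysis

The four assumptions are those of [1].

**Assumption 1.** Each $g_{ji}$ is $L_g$-Lipschitz and $L_{\nabla g}$-smooth, with $0<c_g\le g_{ji}\le C_g$. Each $h_k$ is $L_h$-Lipschitz and $L_{\nabla h}$-smooth.

**Assumption 2.** The starting point satisfies $\mathbf h(w^0)\le0$.

**Assumption 3.** At every $w$, the variances of $\hat g_{ji}$, $\nabla\hat g_{ji}$, $\hat h_k$ and $\nabla\hat h_k$ are at most $\sigma_g^2/B_g$, $\sigma_{\nabla g}^2/B_g$, $\sigma_h^2/B_h$ and $\sigma_{\nabla h}^2/B_h$, respectively.

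**Assumption 4.** For some $\delta>0$, every iterate satisfies $\|\nabla\mathbf h(w^t)[\mathbf h(w^t)]_+\|\ge\delta\|[\mathbf h(w^t)]_+\|$.

To state the theorem, let

$$
L_f=\frac{\tau}{c_g},\qquad L_F=2\Big(L_fL_{\nabla g}+\frac{\tau L_g^2}{c_g^2}\Big),\qquad L_H=C_hL_{\nabla h}+L_h^2,\qquad L_\Phi=L_F+\beta L_H,
$$

and let $\tilde C_{\nabla g}=\sigma_{\nabla g}+L_g$, $\tilde C_{\nabla h}=\sigma_{\nabla h}+L_h$ and $D=1+2L_fL_g$.

**Theorem 1.** *Under Assumptions 1–4, run Algorithm 1 with $\beta=1/(\epsilon\delta)$ and*

$$
\begin{aligned}
\theta&=\min\left\{\frac{\epsilon^4\delta^2\min\{B_c,B_h\}}{168\,C_h^2(\sigma_{\nabla h}^2+L_h^2)},\ \frac{\epsilon^2\min\{B,B_g\}}{1344L_f^2(\sigma_{\nabla g}^2+L_g^2)}\right\},\\
\gamma&=\min\left\{\frac{5\theta}{3p_g},\ \frac{5\theta}{3p_h},\ \frac{\epsilon^4\delta^2B_h}{26880\,\sigma_h^2\tilde C_{\nabla h}^2}\right\},\\
\eta&=\min\left\{\frac1{12L_\Phi},\ \frac\theta{8\sqrt3L_F},\ \frac\theta{8\sqrt3\beta L_H},\ \frac{\gamma p_g}{40\sqrt6L_gL_f\tilde C_{\nabla g}},\ \frac{\gamma p_h}{40\sqrt6\beta L_h\tilde C_{\nabla h}}\right\}.
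\end{aligned}
$$

*There are constants $\beta_0$ and $K$, independent of $\epsilon$ and $\delta$, such that the following holds whenever $0<\epsilon\le1$, $\beta\ge\beta_0$ and $T\ge K\epsilon^{-7}\delta^{-3}$. Draw $\hat w$ uniformly from $w^1,\dots,w^T$ and put $\lambda=\frac\beta m[\mathbf h(\hat w)]_+\in\mathbb R_+^m$. Then*

$$
\mathbb E\|\nabla F(\hat w)+\nabla\mathbf h(\hat w)\lambda\|\le\epsilon,\qquad
\mathbb E\|[\mathbf h(\hat w)]_+\|\le mD\,\epsilon,\qquad
\mathbb E\big[\lambda^\top[\mathbf h(\hat w)]_+\big]\le\frac{mD^2}{\delta}\,\epsilon.\tag{2}
$$

**Remark:** For $C_h=2$ these are exactly the parameters of [1]. Appendix B.2 shows that those parameters also work when the true bound on $h_k$ exceeds 2. The condition $\beta\ge\beta_0$ only says that $\epsilon$ is small. The proof in [1] also needs small $\epsilon$, since its lemmas require $\theta\le1/3$ and $\gamma\le1/5$.

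**Remark:** The statement in [1] writes $\epsilon$ on all three right sides. Its proof gives $O(\epsilon)$ for each, with a factor $1/\delta$ absorbed in the third. The bounds (2) are that conclusion with the constants displayed. Appendix B.1 shows that the last two right sides cannot be replaced by $\epsilon$ for this $\beta$. To make all three residuals at most $\epsilon$, run the method with accuracy $\epsilon\min\{1,\delta\}/(mD^2)$. This keeps the order $\epsilon^{-7}$ for fixed $\delta$.

### 5.3 Three Uses of One Inequality

The proof in Appendix A.2 applies Lemma 1 to the following sequences.

| Sequence | Function $\psi$ | Step size | Bias |
|---|---|---|---|
| Error of a moving average | $\frac12\lVert\cdot\rVert^2$ | $p_g\gamma$ or $p_h\gamma$ | Motion of the inner function |
| Error of the momentum | $\frac12\lVert\cdot\rVert^2$ | $\theta$ | Motion of $\nabla\Phi$, and errors of the averages |
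| The model | $\Phi$ plus a constant | $\eta$ | Error of the momentum |

Up to terms of order $\epsilon$, the first two rows show that the momentum error is at most a quarter of the size of the momentum. The third shows that the momentum is at most twice its error. Both are therefore of order $\epsilon$, and so is $\nabla\Phi$.

## 6 Conclusion

The convergence guarantee of [1] follows from the basic inequality for biased SGD, once the motion of each estimator's target is treated as bias. The argument shows where the rate comes from. Controlling the noise takes $\theta,\gamma\asymp\epsilon^2/\beta^2$, controlling the feedback takes $\eta\asymp\gamma/\beta$, and descent takes $T\asymp1/(\eta\epsilon^2)\asymp\epsilon^{-7}\delta^{-3}$.

## A Proofs

### A.1 Proof of Lemma 1

Append one step with $b^T=\xi^T=0$, and write $a^t=\nabla\psi(x^t)$. We have $\mathbb E\langle a^t,\xi^t\rangle=0$ and $\frac{L\alpha^2}2\|a^t+b^t+\xi^t\|^2\le\frac\alpha2\|a^t+b^t\|^2+L\alpha^2\|\xi^t\|^2$. Smoothness therefore gives

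$$
\begin{aligned}
\mathbb E[\psi(x^{t+1})-\psi(x^t)]&\le\mathbb E\Big[-\alpha\langle a^t,a^t+b^t\rangle+\frac\alpha2\|a^t+b^t\|^2+L\alpha^2\|\xi^t\|^2\Big]\\
&=\frac\alpha2\,\mathbb E\big[-\|a^t\|^2+\|b^t\|^2+2L\alpha\|\xi^t\|^2\big].
\end{aligned}\tag{3}
$$

Sum over $0\le t\le T$, use $\psi\ge0$, divide by $\alpha T/2$, and take square roots. ∎

### A.2 Proof of Theorem 1

The maps $\tau\nabla g_{ji}/g_{ji}$ and $[h_k]_+\nabla h_k$ are products of bounded Lipschitz factors, and have Lipschitz constants $L_F/2$ and $L_H$. Hence $\Phi$ is $L_\Phi$-smooth. By induction on $t$, all iterates are square-integrable, so every norm below is finite.

Since $\epsilon^4\delta^2=\epsilon^2/\beta^2$, for $\epsilon\le1\le\beta$ we have

$$
\theta,\gamma=\Theta(\epsilon^2/\beta^2),\qquad\eta=\Theta(\epsilon^2/\beta^3).\tag{4}
$$

Take $\beta_0\ge1$ large enough that $\theta,\gamma\le1/8$. With $S^2=(L_h^2+\sigma_{\nabla h}^2)/\min\{B_c,B_h\}$, the definitions of the parameters also give

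$$
\frac{\beta L_h^2\eta}{p_h\gamma}\le\frac1{96},\qquad
\beta L_h\sigma_h\sqrt{\frac{2\gamma}{B_h}}\le\frac\epsilon{96},\qquad
\frac{L_\Phi\eta}\theta\le\frac16,\qquad
\beta C_hS\sqrt{2\theta}\le\frac\epsilon6.\tag{5}
$$

We use nothing else about the parameters. Put $V=\|(v^t)_{t=1}^T\|_T$ and $R=(\eta T)^{-1/2}$.

**Step 1: the moving averages.** Let $q$ be any one of the functions $g_{ji},h_k$. Denote its average by $u$, its Lipschitz constant by $L_q$, its sampling probability by $p$, and the variance bound of $\hat q$ by $s^2$. Let $y^t=(u^t-\hat q(w^t))/p$ if $q$ is sampled at time $t$, and $y^t=0$ otherwise. The error $x^t=u^t-q(w^t)$ satisfies

$$
x^{t+1}=x^t-p\gamma\,(y^t+b^t),\qquad b^t=\frac{q(w^{t+1})-q(w^t)}{p\gamma}.
$$

Here $\mathbb E_ty^t=x^t$, and $\xi^t=y^t-x^t$ has $\mathbb E_t|\xi^t|^2\le\mathbb E_t|y^t|^2\le(|x^t|^2+s^2)/p$. Lemma 1 with $\psi=\frac12|\cdot|^2$ and $\alpha=p\gamma$ gives

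$$
\|x\|_T\le\frac{L_q\eta}{p\gamma}V+\sqrt{2\gamma}\,(\|x\|_T+s)+\sqrt{\frac{\mathbb E|x^0|^2}{p\gamma T}} .
$$

Since $\sqrt{2\gamma}\le\frac12$, we can absorb the $\|x\|_T$ on the right at the cost of a factor 2. Let $U_g$ and $U_h$ be the largest values of $\|x\|_T$ among the $g_{ji}$ and among the $h_k$. Using (4), (5), and $x^0=0$ for the constraints, we get

$$
U_g=O\Big(\frac{V+\epsilon}\beta+R\Big),\qquad\beta L_hU_h\le\frac{V+\epsilon}{48}.\tag{6}
$$

**Step 2: the momentum.** Write $G^t=\nabla\Phi(w^t)+r^t+\zeta^t$, where $\zeta^t=G^t-\mathbb E_tG^t$. With all functions evaluated at $w^t$,

$$
r^t=\frac\tau n\sum_{i,j}\Big(\frac1{u_{ji}^t}-\frac1{g_{ji}}\Big)\nabla g_{ji}+\frac\beta m\sum_k\big([u_k^t]_+-[h_k]_+\big)\nabla h_k .
$$

Each $u_{ji}^t$ is an average of values of $\hat g_{ji}$, so it is bounded away from zero. Thus $|1/u_{ji}^t-1/g_{ji}|=O(|u_{ji}^t-g_{ji}|)$ and $\mathbb E_t\|G_1^t\|^2=O(1)$. Splitting the variance of $G_2^t$ into the parts due to $\mathcal B_c$ and to the inner mini-batches gives

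$$
\mathbb E_t\|G_2^t-\mathbb E_tG_2^t\|^2\le\beta^2\Big(\frac{L_h^2}{B_c}+\frac{\sigma_{\nabla h}^2}{B_h}\Big)\frac1m\sum_k[u_k^t]_+^2 .
$$

Since $[u_k^t]_+\le C_h+|u_k^t-h_k|$, the triangle inequality yields

$$
\|r\|_T\le O(U_g)+\beta L_hU_h,\qquad\|\zeta\|_T\le O(1)+\beta S(C_h+U_h).\tag{7}
$$

Set $w^{-1}=w^0$. The momentum error $e^t=v^t-\nabla\Phi(w^{t-1})$ satisfies

$$
e^{t+1}=e^t-\theta\,(e^t+b^t-\zeta^t),\qquad b^t=\frac{1-\theta}\theta\big(\nabla\Phi(w^t)-\nabla\Phi(w^{t-1})\big)-r^t .
$$

Feasibility of $w^0$ gives $\nabla\Phi(w^0)=\nabla F(w^0)$, so $\mathbb E\|e^0\|^2=O(1)$. Apply Lemma 1 with $\psi=\frac12\|\cdot\|^2$ and $\alpha=\theta$, and then (4)–(7):

$$
\begin{aligned}
\|e\|_T&\le\frac{L_\Phi\eta}\theta V+\|r\|_T+\sqrt{2\theta}\,\|\zeta\|_T+O(R)\\
&\le\Big(\frac16+\frac1{48}+O(1/\beta)\Big)(V+\epsilon)+O(R)\ \le\ \frac{V+\epsilon}4+O(R).
\end{aligned}\tag{8}
$$

The last inequality holds once $\beta_0$ is large enough.

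**Step 3: the model.** The update reads $w^{t+1}=w^t-\eta(\nabla\Phi(w^t)+e^{t+1})$. Apply Lemma 1 with $\psi=\Phi-2\tau\log c_g\ge0$, $\alpha=\eta$ and $\xi=0$. Feasibility gives $\psi(w^0)\le2\tau\log(C_g/c_g)$, so

$$
\|\nabla\Phi(w)\|_T\le\|e\|_T+O(R).\tag{9}
$$

Since $v^{t+1}=\nabla\Phi(w^t)+e^{t+1}$, it follows that $V\le2\|e\|_T+O(R)$. Substituting this in (8) gives $\|e\|_T\le\epsilon/2+O(R)$. By (4), $T\ge K\epsilon^{-7}\delta^{-3}=K\beta^3/\epsilon^4$ implies $R=O(\epsilon/\sqrt K)$. For a large enough constant $K$, (9) therefore gives

$$
\mathbb E\|\nabla\Phi(\hat w)\|^2\le\|\nabla\Phi(w)\|_T^2\le\epsilon^2 .
$$

**Step 4: the KKT conditions.** We have $\nabla\Phi(\hat w)=\nabla F(\hat w)+\nabla\mathbf h(\hat w)\lambda$, so Jensen's inequality gives the first bound in (2). Assumption 4 and $\|\nabla F\|\le2L_fL_g$ give

$$
\frac{\beta\delta}m\|[\mathbf h(\hat w)]_+\|\le\|\nabla\mathbf h(\hat w)\lambda\|\le\|\nabla\Phi(\hat w)\|+2L_fL_g .
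$$

Since $\beta\delta=1/\epsilon$, we obtain $\mathbb E\|[\mathbf h(\hat w)]_+\|^2\le(mD\epsilon)^2$. This implies the second bound. It also implies the third, because $\lambda^\top[\mathbf h(\hat w)]_+=\frac\beta m\|[\mathbf h(\hat w)]_+\|^2$. ∎

## B More Details on the Constants

### B.1 The Last Two Bounds Need Their Factors

Let $n=m=1$, $w\in\mathbb R$, $a>0$ and $\delta\le1$. Choose a smooth nondecreasing $\varphi:\mathbb R\to[-2,2]$ with bounded first and second derivatives and with $\varphi(w)=w$ on $[-1,1]$. Put $F=-a\varphi$, $g_{11}=g_{21}=e^{F/(2\tau)}$ and $h=\delta\varphi$. Use exact estimators, $w^0=0$ and $v^0=F'(0)$, and let $\epsilon<\delta/(2a)$ be small.

There is no noise and no initial error. Steps 1 and 2, which do not use Assumption 4, then give $\|e\|_T\le V/4$ for every $T$. Since $v^{t+1}=\Phi'(w^t)+e^{t+1}$, this implies $\sum_{t<T}|e^{t+1}|^2\le\sum_{t<T}|\Phi'(w^t)|^2$. By (3), $\Phi(w^T)\le\Phi(0)=0$, which forces $0\le\varphi(w^T)\le2a\epsilon/\delta<1$. All iterates thus lie in $[0,1)$, where Assumption 4 holds and $\Phi'=h/\epsilon-a$.

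For every $T\ge K\epsilon^{-7}\delta^{-3}$, Theorem 1 gives $\mathbb E|h(\hat w)/\epsilon-a|\le\epsilon$. Any multiplier $\lambda\ge0$ satisfying the first bound in (2) has $\mathbb E|\delta\lambda-a|\le\epsilon$. By Markov's inequality, $h(\hat w)/\epsilon$ and $\delta\lambda$ both exceed $a/2$ with probability at least $1-4\epsilon/a$. Hence

$$
\mathbb E[h(\hat w)]_+\ge(a-\epsilon)\epsilon,\qquad\mathbb E\big[\lambda[h(\hat w)]_+\big]\ge\Big(1-\frac{4\epsilon}a\Big)\frac{a^2\epsilon}{4\delta}.
$$

So under Assumptions 1–4, the last two bounds in (2) must carry problem-dependent factors, and the third must carry $1/\delta$.

### B.2 Keeping the Original Parameters When $C_h>2$

Suppose the parameters are computed with 2 in place of $C_h$, as in [1], although the true bound $C_h$ is larger. We show that (2) still holds up to constant factors.

The true smoothness constant $L_\Phi$ is still $O(\beta)$, so $L_\Phi\eta\le1/2$ for large $\beta_0$. Relation (4) and the first two bounds in (5) are unchanged, and the other two become $O(1)$ and $O(\epsilon)$. Therefore (6), (7), (9) and the first line of (8) give

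$$
\|r\|_T\le\frac{V+\epsilon}4+O(R),\qquad\sqrt\theta\,\|\zeta\|_T=O(\epsilon+V/\beta),\qquad\|\nabla\Phi(w)\|_T=O(V+\epsilon+R).
$$

We bound $V$ by the standard energy estimate for momentum. Taking the inner product of $\theta(G^t-v^{t+1})=(1-\theta)(v^{t+1}-v^t)$ with $v^{t+1}$ gives

$$
\|v^{t+1}\|^2\le\langle\nabla\Phi(w^t)+r^t+\zeta^t,v^{t+1}\rangle+\frac{1-\theta}{2\theta}\big(\|v^t\|^2-\|v^{t+1}\|^2\big).
$$

Smoothness gives $\langle\nabla\Phi(w^t),v^{t+1}\rangle\le(\Phi(w^t)-\Phi(w^{t+1}))/\eta+\frac14\|v^{t+1}\|^2$. Also $\mathbb E\langle\zeta^t,v^{t+1}\rangle=\theta\,\mathbb E\|\zeta^t\|^2$. Taking expectations and averaging over $t<T$ yields

$$
\tfrac34V^2\le\|r\|_TV+\theta\|\zeta\|_T^2+O(R^2).
$$

For large $\beta_0$ this gives $V=O(\epsilon+R)$. Hence $\|\nabla\Phi(w)\|_T=O(\epsilon)$ for $T\ge K\epsilon^{-7}\delta^{-3}$, and Step 4 applies as before.
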